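# A Surjective Monotone Viscosity Operator in Every Banach Space and the Lexicographic Ky Fan Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** In a nonreflexive Banach space, Tikhonov regularized problems may have no solution, and no continuous convex regularizer avoids this. We show that a monotone regularizer which is not a subdifferential does. Every real Banach space $X$ carries an everywhere defined, set-valued, strictly monotone operator $G$ such that a maximal monotone operator $A$ is of Gossez's type (D) if and only if $A+\alpha G$ maps onto $X^*$ for all $\alpha>0$. The Ky Fan inequality associated with $G$ has exactly one solution on every nonempty closed convex set. For a solvable lower level of type (D), we find the exact condition under which the implicit viscosity method converges strongly to the lexicographic solution for all constant shifts of $G$. We also prove that there is a monotone homeomorphism of $X$ onto $X^*$ if and only if $X$ is an Asplund space. Two problems of Yao on ultramaximally monotone operators are answered in the negative.

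**Keywords** Ky Fan inequalities · Viscosity · Maximal monotone operators · Minty's theorem · Nonreflexive spaces · Asplund spaces

**Mathematics Subject Classification (2020)** 47H05 · 47J20 · 46B10 · 46B22 · 65K15

## 1 Introduction

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$, and let $A:X\rightrightarrows X^*$ be a maximal monotone operator with zero set $S:=A^{-1}(0)$. Given a bifunction $g:X\times X\to\mathbb R$, the *lexicographic Ky Fan inequality* $LKF(g,A)$ reads:

$$\text{Find } x^*\in S \text{ such that } g(x^*,y)\ge 0\quad\forall y\in S.$$

Three instances are of particular interest. In them $C$ is a nonempty closed convex set and $N_C$ is its normal cone operator.

1. *Variational inequality constraints.* If $F:C\to X^*$ is monotone and continuous, then $A=F+N_C$ is maximal monotone [17], and $S$ is the solution set of the variational inequality for $F$ on $C$.
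2. *Ky Fan inequality.* For $A=N_C$ we have $S=C$, which gives the problem of [6].
3. *Minimum-norm solutions.* For $g(x,y)=\|y\|^2-\|x\|^2$, one seeks a point of least norm in $S$.

Viscosity methods approach $LKF(g,A)$ through the regularized problems

$$0\in A(x)+\alpha G(x),\qquad \alpha\downarrow0, \tag{1}$$

where $G(x)=\partial_2g(x,x)$ is the subdifferential of $g(x,\cdot)$ at $x$. In a Hilbert space, Anh, Thuy and Anh [1], following Maingé [10], established strong convergence of an explicit subgradient version of (1) for the first instance, with $g$ strongly monotone and $F$ paramonotone, Lipschitz and weakly closed. In reflexive spaces the implicit scheme goes back to Browder [2]. There, (1) is solvable for the duality mapping $G=J$ by the theorems of Minty [13] and Rockafellar [17].

All these results use weak compactness of balls. In spaces such as $\ell_1$, $c_0$, $L^1[0,1]$ and $C[0,1]$, the method fails before the question of convergence arises. By James's theorem [9], $J$ is not onto, so (1) with $G=J$ can be unsolvable even for constant $A$, and some closed hyperplanes have no point of least norm. Changing the convex regularizer does not help: if a continuous convex function has a surjective subdifferential, then $X$ is reflexive [14, 18].

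The known substitutes for Minty's theorem, due to Gossez [7] and to Marques Alves and Svaiter [12], concern operators of type (D). They give a dense range, or solutions in $X^{**}$, or solutions for a nonmonotone enlargement of $J$. Yao [21, Problems 3.21 and 3.22] asked whether the obstruction persists beyond subdifferentials. Must $X$ be reflexive if it carries an ultramaximally monotone operator that is linear and continuous, or one whose domain has an interior point?

Our aim is to show that the obstruction disappears when the upper level is a Ky Fan inequality rather than a minimization problem. We prove the following.

(a) For every $X$ and every $\rho\in(0,1)$ there is an everywhere defined, strictly monotone operator $G:X\rightrightarrows X^*$ satisfying

$$\|x\|\le\|\xi\|,\qquad \langle\xi,x\rangle\ge\rho\|\xi\|^2\qquad\forall x\in X,\ \xi\in G(x), \tag{2}$$

such that a maximal monotone $A$ is of type (D) if and only if $A+\alpha G$ is onto for all $\alpha>0$. In that case $(A+\alpha G)^{-1}$ is single-valued and continuous (Theorems 1 and 2). For $\rho=1$, condition (2) would mean $\xi\in J(x)$.

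(b) For the bifunction $g$ associated with $G$, Problem $LKF(g,A)$ has exactly one solution whenever $S\neq\emptyset$ (Corollary 1). If moreover $A$ is of type (D), then the scheme (1) converges strongly for all shifts $G-\eta$, $\eta\in X^*$, exactly when $S$ is weak\* dense in the set of generalized zeros of $A$ in $X^{**}$ (Theorem 5). This holds under an error bound and in all reflexive spaces.

(c) One can choose $G$ to be a homeomorphism of $X$ onto $X^*$ when $X$ is an Asplund space. On no other Banach space is there a monotone homeomorphism onto the dual (Theorem 3).

(d) If $X$ is separable, one can choose $G$ so that (1) is solvable for $A=F+N_C$ whenever $F$ is $L$-Lipschitz, monotone or not, and $\alpha>5L$ (Theorem 4).

Both questions of Yao have negative answers (Corollary 1 and Example 3). The operator in (a) is explicit. On $\ell_1$ it is

$$G(x)_n=\operatorname{Sgn}(x_n)\Big(\rho\|x\|+(1-\rho)\sum_{i\le n}|x_i|\Big),\qquad \operatorname{Sgn}(0):=[-1,1]. \tag{3}$$

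Unlike the algorithm of [1], our scheme is implicit, and we make no claim about its cost.

Section 2 contains definitions and auxiliary facts. The existence theorems are proved in Section 3 and the convergence theorem in Section 4. Section 5 gives three examples.

## 2 Preliminaries

We regard $X$ as a subspace of $X^{**}$, write $\langle\xi,z\rangle$ for the pairing of $\xi\in X^*$ with $z\in X^{**}$, and identify operators with their graphs. A maximal monotone operator $A$ is

- *of type (D)* if
$$\inf_{(a,b)\in A}\langle b-\zeta,a-z\rangle\le0\qquad\forall(z,\zeta)\in X^{**}\times X^*; \tag{4}$$
- *ultramaximally monotone* if it is also maximal among the monotone subsets of $X^{**}\times X^*$.

Condition (4) is Simons's property (NI), which is equivalent to Gossez's original definition [11]. It holds for all maximal monotone operators on reflexive spaces, and it is preserved when $A$ is replaced by $(A-\zeta)/\alpha$ with $\alpha>0$. Subdifferentials of proper lower semicontinuous convex functions, in particular the operators $N_C$, are maximal monotone of type (D) on every Banach space [7, 19].

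We call $G:X\rightrightarrows X^*$ *admissible* if it is the inverse of a single-valued monotone mapping $R:X^*\to X$, defined on all of $X^*$, such that

$$\kappa(r):=\sup_{\xi\in X^*}\big\{r\|\xi\|+r\|R\xi\|-\langle\xi,R\xi\rangle\big\}<\infty\qquad\forall r\ge0, \tag{5}$$

and, for every $\xi$ and every sequence $\{\xi^k\}$ in $X^*$,

$$\langle\xi^k-\xi,R\xi^k-R\xi\rangle\to0\quad\Longrightarrow\quad\|R\xi^k-R\xi\|\to0. \tag{6}$$

The essential requirement is that $R$ takes its values in $X$ and not merely in $X^{**}$. The bifunction associated with $G$ is

$$g(x,y):=\sup_{\xi\in G(x)}\langle\xi,y-x\rangle. \tag{7}$$

The convergence analysis uses the following assumptions.

- (A₁) $G$ is admissible and $g$ is given by (7).
- (A₂) $A$ is maximal monotone of type (D).
- (A₃) $S=A^{-1}(0)$ is nonempty.
- (A₄) $\alpha_k>0$, $\varepsilon_k\ge0$, $\alpha_k\to0$ and $\varepsilon_k\to0$.

The first two lemmas are known.

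**Lemma 1** [6] *Let $\Delta$ be a nonempty compact convex subset of a finite-dimensional space. Let $\phi:\Delta\times\Delta\to\mathbb R$ be continuous, affine in its second argument, and nonnegative on the diagonal. Then $\phi(\lambda,\cdot)\ge0$ for some $\lambda\in\Delta$.*

**Lemma 2** [15, Chapters 2 and 5] *The space $X$ is Asplund if and only if each of its separable closed subspaces has a separable dual. In this case, every nonempty weak\* compact convex set $K\subset X^*$ is the weak\* closed convex hull of its weak\* strongly exposed points. Each such point lies in slices $\{\xi\in K:\langle\xi,u\rangle>r\}$, with $u\in X$ and $\|u\|=1$, of arbitrarily small norm diameter.*

**Lemma 3** *Let $G=R^{-1}$ be admissible. If $\|y\|\le r$ and $\langle\xi,R\xi-y\rangle\le r\|R\xi-y\|$, then*
$$\|\xi\|+\|R\xi\|\le\kappa(r+1)+r^2.$$
*Moreover, $R$ and $G$ are bounded on bounded sets, $R$ is continuous, and $\langle\xi-\eta,R\xi-R\eta\rangle>0$ whenever $R\xi\ne R\eta$.*

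*Proof* The hypothesis gives $\langle\xi,R\xi\rangle\le r\|\xi\|+r\|R\xi\|+r^2$, and (5) yields the bound. The choices $y=0$ and $y=R\xi$ show that $R$ and $G$ are bounded on bounded sets. Hence $\xi^k\to\xi$ implies the premise of (6), so $R$ is continuous. The last assertion is (6) for a constant sequence. □

**Lemma 4** *Let $R:X^*\to X$ be monotone and continuous, and let $(z,\xi)\in X^{**}\times X^*$.*

(i) *If $\langle\xi-\eta,z-R\eta\rangle\ge0$ for all $\eta\in X^*$, then $z=R\xi$.*

(ii) *If a net satisfies $\xi_i\to\xi$ weak\* in $X^*$, $R\xi_i\to z$ weak\* in $X^{**}$ and $\langle\xi_i,R\xi_i\rangle\to c\le\langle\xi,z\rangle$, then $z=R\xi$ and $c=\langle\xi,z\rangle$.*

*Proof* (i) Take $\eta=\xi-t\zeta$, divide by $t$ and let $t\downarrow0$. This gives $\langle\zeta,z-R\xi\rangle\ge0$ for every $\zeta\in X^*$.

(ii) Since $R\eta\in X$, we have $\langle\xi_i,R\eta\rangle\to\langle\xi,R\eta\rangle$. Therefore

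$$0\le\lim_i\langle\xi_i-\eta,R\xi_i-R\eta\rangle=c-\langle\xi,z\rangle+\langle\xi-\eta,z-R\eta\rangle\qquad\forall\eta\in X^*.$$

The choice $\eta=\xi$ gives $c=\langle\xi,z\rangle$, and then (i) applies. □

## 3 Existence Results

Let $\Gamma$ be a well-ordered set. For $h\in\ell_\infty(\Gamma)$, define the running maxima and their increments by

$$m_\gamma:=\sup\big(\{0\}\cup\{h_\beta:\beta\le\gamma\}\big),\qquad m_\gamma^-:=\sup\big(\{0\}\cup\{h_\beta:\beta<\gamma\}\big),\qquad p_\gamma(h):=m_\gamma-m^-_\gamma .$$

Such increments are used to construct partitions of unity [5]. The inequality in the next lemma is a transfinite form of the monotonicity of Skorokhod reflection [20]. The bilinear form in its proof has a multiple of Gossez's operator [8] as its skew part.

**Lemma 5** *The family $p=p(h)$ is nonnegative and summable, with*

$$\sum_{\beta<\gamma}p_\beta=m_\gamma^-,\qquad\sum_{\beta\le\gamma}p_\beta=m_\gamma,\qquad\sum_{\beta\in\Gamma}p_\beta=\max\{0,\sup h\}, \tag{8}$$

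$$h_\gamma\le m_\gamma,\quad\text{with equality if }p_\gamma>0. \tag{9}$$

*The quantity $D(h',h):=\sum_\gamma\big(p_\gamma(h')-p_\gamma(h)\big)(h'_\gamma-h_\gamma)$ is nonnegative. If $D(h^k,h)\to0$, then $p(h^k)\to p(h)$ in $\ell_1(\Gamma)$.*

*Proof* Suppose that the second identity in (8) holds at all $\beta<\gamma$. Every nonempty finite subset of $\Gamma$ has a largest element, so taking the supremum over $\beta<\gamma$ gives the first identity at $\gamma$. Adding $p_\gamma$ gives the second. Both therefore hold by transfinite induction, and one more supremum gives the third. Property (9) follows from $m_\gamma=\max\{m_\gamma^-,h_\gamma\}$.

Let primes refer to $h'$, and put $w=p'-p$. By (9),

$$p'_\gamma(h'_\gamma-h_\gamma)\ge p'_\gamma(m'_\gamma-m_\gamma),\qquad p_\gamma(h_\gamma-h'_\gamma)\ge p_\gamma(m_\gamma-m'_\gamma).$$

Summing these inequalities and using (8), we obtain

$$D(h',h)\ge\sum_\gamma w_\gamma\sum_{\beta\le\gamma}w_\beta=\frac12\Big(\sum_\gamma w_\gamma\Big)^2+\frac12\sum_\gamma w_\gamma^2\ge0 .$$

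If $D(h^k,h)\to0$, then $w^k=p(h^k)-p$ tends to zero coordinatewise and $\sum_\gamma w^k_\gamma\to0$. The negative part of $w^k$ is dominated by $p$. Hence $\|w^k\|_1=\sum_\gamma w^k_\gamma+2\sum_\gamma(w^k_\gamma)^-\to0$. □

**Theorem 1** *For every real Banach space $X$ and every $\rho\in(0,1)$, there is an admissible operator $G$ satisfying (2).*

*Proof* Choose a well-ordered family $\{e_\gamma\}_{\gamma\in\Gamma}$ of unit vectors such that $\sup_\gamma\langle\xi,e_\gamma\rangle=\|\xi\|$ for all $\xi\in X^*$. Any dense subset of the unit sphere will do, so we may take $\Gamma=\mathbb N$ if $X$ is separable. Set

$$h_\gamma(\xi):=\langle\xi,e_\gamma\rangle-\rho\|\xi\|,\qquad R\xi:=\frac1{1-\rho}\sum_{\gamma\in\Gamma}p_\gamma(h(\xi))\,e_\gamma . \tag{10}$$

By (8), the numbers $p_\gamma(h(\xi))$ sum to $(1-\rho)\|\xi\|$. Thus the series converges absolutely in $X$, and $\|R\xi\|\le\|\xi\|$. If $p_\gamma(h(\xi))>0$, then $\langle\xi,e_\gamma\rangle>\rho\|\xi\|$, so $\langle\xi,R\xi\rangle\ge\rho\|\xi\|^2$. This proves (2) for $G=R^{-1}$, and also (5), with $\kappa(r)\le r^2/\rho$. Next,

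$$\langle\xi-\eta,R\xi-R\eta\rangle=\frac{D(h(\xi),h(\eta))}{1-\rho}+\rho\big(\|\xi\|-\|\eta\|\big)^2 .$$

By Lemma 5, $R$ is monotone and satisfies (6). □

Admissible operators satisfy an exact form of Minty's theorem.

**Theorem 2** *Let $G$ be admissible and let $A$ be maximal monotone. Then $A$ is of type (D) if and only if $A+\alpha G$ maps onto $X^*$ for every $\alpha>0$. In this case $(A+\alpha G)^{-1}:X^*\to X$ is single-valued and norm continuous.*

*Proof* Write $G=R^{-1}$. In the first three claims, $A$ is of type (D).

**Claim 1** For every nonempty finite set $E\subset A$ there is $\xi_E\in X^*$ such that

$$\langle b+\xi_E,\,a-R\xi_E\rangle\ge0\qquad\forall(a,b)\in E. \tag{11}$$

We use the argument of Debrunner and Flor [3]. Let $E=\{(a_j,b_j)\}_{j=1}^n$. For probability vectors $\lambda,\mu\in\mathbb R^n$, put

$$\xi_\lambda:=-\sum_j\lambda_jb_j,\qquad\phi(\lambda,\mu):=\sum_j\mu_j\langle b_j+\xi_\lambda,\,a_j-R\xi_\lambda\rangle .$$

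Since $\sum_j\lambda_j(b_j+\xi_\lambda)=0$, we have

$$\phi(\lambda,\lambda)=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle b_j-b_i,a_j-a_i\rangle\ge0 .$$

Lemma 1 now gives (11).

**Claim 2** The operator $A+\alpha G$ is onto.

After replacing $A$ by $(A-\zeta)/\alpha$, it suffices to find a zero of $A+G$. Fix $(a_0,b_0)\in A$, and direct the finite subsets $E$ of $A$ that contain this pair by inclusion. By (11),
$$\langle\xi_E,R\xi_E-a_0\rangle\le\|b_0\|\,\|R\xi_E-a_0\|,$$
so the nets $\{\xi_E\}$ and $\{R\xi_E\}$ are bounded by Lemma 3. Along a subnet, $\xi_E\to\xi$ weak\*, $R\xi_E\to z$ weak\* in $X^{**}$, and $\langle\xi_E,R\xi_E\rangle\to c$. Passing to the limit in (11) gives

$$\langle b+\xi,\,a-z\rangle\ge c-\langle\xi,z\rangle\qquad\forall(a,b)\in A. \tag{12}$$

Condition (4) at $(z,-\xi)$ yields $c\le\langle\xi,z\rangle$. By Lemma 4(ii), $z=R\xi$ belongs to $X$ and the right side of (12) is zero. Maximality gives $-\xi\in A(z)$. Since $\xi\in G(z)$, the claim follows.

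**Claim 3** The inverse is single-valued and continuous.

Let $\zeta^k\in A(x^k)+\alpha\xi^k$ and $\zeta\in A(x)+\alpha\xi$, where $x^k=R\xi^k$, $x=R\xi$ and $\zeta^k\to\zeta$. Monotonicity of $A$ and $R$ gives

$$0\le\alpha\langle\xi^k-\xi,x^k-x\rangle\le\|\zeta^k-\zeta\|\,\|x^k-x\|.$$

By Lemma 3, $\{x^k\}$ is bounded. The right side thus tends to zero, and $x^k\to x$ by (6). Constant sequences give single-valuedness.

**Claim 4** If $A$ is not of type (D), then $A+\alpha G$ is not onto for small $\alpha$.

There are $(z,\zeta)\in X^{**}\times X^*$ and $\delta>0$ with $\langle b-\zeta,a-z\rangle\ge\delta$ for all $(a,b)\in A$. If $\zeta=b+\alpha\xi$ with $b\in A(a)$ and $\xi\in G(a)$, then
$$\delta\le\alpha\langle\xi,z-a\rangle\le\alpha\kappa(\|z\|).$$
This is impossible for small $\alpha$. □

**Corollary 1** *Let $G$ be admissible and let $g$ be given by (7).*

(i) *The operator $G$ is ultramaximally monotone. For every $x\in X$, the set $G(x)$ is nonempty, convex and weak\* compact, and it equals $\partial_2g(x,x)$.*

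(ii) *Every nonempty closed convex set $K$ contains exactly one point $x^*$ with $g(x^*,y)\ge0$ for all $y\in K$. There is $\xi^*\in G(x^*)\cap(-N_K(x^*))$. If (2) holds, then $\|x^*\|\le\operatorname{dist}(0,K)/\rho$. In particular, $LKF(g,A)$ is uniquely solvable for every maximal monotone $A$ that has a zero.*

(iii) *Let $B$ be maximal monotone of type (D), everywhere defined and bounded on bounded sets. Then $B+\varepsilon G$ is admissible for every $\varepsilon>0$.*

*Proof* (i) Ultramaximality is Lemma 4(i). Theorem 2 with $A=N_{\{x\}}$ shows that $G(x)\neq\emptyset$. This set is convex and weak\* closed by maximality, and bounded by Lemma 3. Hence it is the subdifferential at zero of its support function.

(ii) Theorem 2 with $A=N_K$ provides $x^*$ and $\xi^*$. The supremum in (7) is attained, so Lemma 3 gives $g(x,y)+g(y,x)<0$ for $x\ne y$. This proves uniqueness. Under (2), we have $\rho\|\xi^*\|^2\le\langle\xi^*,x^*\rangle\le\|\xi^*\|\,\|y\|$ for all $y\in K$, and the estimate follows from $\|x^*\|\le\|\xi^*\|$. Finally, the zero set of a maximal monotone operator is closed and convex.

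(iii) By Theorem 2, the inverse of $B+\varepsilon G$ is a monotone mapping defined on all of $X^*$. It inherits (6) because $B$ is monotone. If $M_r$ bounds $B$ on the ball of radius $r$, then for $b\in B(x)$,

$$r\|b\|-\langle b,x\rangle=\sup_{\|y\|\le r}\langle b,y-x\rangle\le M_r(r+\|x\|).$$

Thus the supremum in (5) for $B+\varepsilon G$ is at most $rM_r+\varepsilon\kappa\big(r+(r+M_r)/\varepsilon\big)$. □

Theorem 1 and part (i) answer Problem 3.22 of [21] negatively, in every nonreflexive space. By part (iii), any convex upper-level cost that is bounded on bounded sets becomes admissible after an arbitrarily small multiple of one fixed operator is added to its subdifferential. In a Hilbert space, part (iii) with $G=I$ shows that every strongly monotone, maximal monotone operator which is everywhere defined and bounded on bounded sets is admissible.

We next determine when the viscosity operator can be single-valued and continuous.

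**Theorem 3** *The following statements are equivalent.*

(i) *$X$ is an Asplund space.*

(ii) *For every $\rho\in(0,1)$ there is an admissible operator that satisfies (2) and is a norm homeomorphism of $X$ onto $X^*$.*

(iii) *There is a monotone norm homeomorphism of $X$ onto $X^*$.*

*Proof* Clearly (ii) implies (iii). Claims 1 and 2 prove (i) ⇒ (ii). They combine Lemma 5 with transfinite slicing, a standard device used for example in [4]. Claims 3 and 4 prove (iii) ⇒ (i).

**Claim 1** Let $X$ be Asplund and let $k\ge1$. There is a continuous monotone $R_k:X^*\to X$ with $\|R_k\xi\|\le\|\xi\|$ such that

$$0<\|\xi\|\le k,\quad\langle\xi^n-\xi,R_k\xi^n-R_k\xi\rangle\to0\quad\Longrightarrow\quad\limsup_{n}\|\xi^n-\xi\|\le\frac1k. \tag{13}$$

We define weak\* compact convex sets $K_\sigma\ni0$ by transfinite recursion. Let $K_0$ be the ball of radius $k$ in $X^*$, and take intersections at limit ordinals. If $K_\sigma\neq\{0\}$, then it has a nonzero weak\* strongly exposed point by Lemma 2. Hence it has a nonempty slice

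$$W_\sigma=\{\xi\in K_\sigma:\langle\xi,u_\sigma\rangle>r_\sigma\},\qquad\|u_\sigma\|=1,$$

of diameter at most $1/k$ that misses $0$. In particular $r_\sigma\ge0$. Put $K_{\sigma+1}=K_\sigma\setminus W_\sigma$. The sets decrease strictly, so $K_\tau=\{0\}$ for some ordinal $\tau$. Every nonzero point of $K_0$ lies in some $W_\sigma$.

Form a well-ordered list of affine functions $h_\gamma(\xi)=\langle\xi,e_\gamma\rangle-c_\gamma$, arranged in consecutive blocks indexed by $\sigma<\tau$. Block $\sigma$ begins with all the functions

$$\xi\mapsto\langle\xi,e\rangle-\max_{\eta\in K_\sigma}\langle\eta,e\rangle,\qquad e\in X,\ \|e\|=1,$$

in any well-order. It ends with the function $\langle\cdot,u_\sigma\rangle-r_\sigma$, whose index we call $\gamma(\sigma)$. Set
$$R_k\xi:=\sum_\gamma p_\gamma(h(\xi))\,e_\gamma .$$
Since $0\le c_\gamma\le k$, the family $h(\xi)$ is bounded, and (8) gives $\|R_k\xi\|\le\|\xi\|$. Moreover, $\langle\xi-\eta,R_k\xi-R_k\eta\rangle=D(h(\xi),h(\eta))$. By Lemma 5, $R_k$ is monotone and continuous.

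Every function that precedes $\gamma(\sigma)$ is 1-Lipschitz and nonpositive on $K_\sigma$. On the other hand, if $\operatorname{dist}(\xi,K_\sigma)>t\ge0$, then a unit vector of $X$ separates $\xi$ from the weak\* compact convex set $K_\sigma+\{\eta:\|\eta\|\le t\}$. So some function in the first part of block $\sigma$ exceeds $t$ at $\xi$. Consequently,

$$m^-_{\gamma(\sigma)}(h(\xi))=\operatorname{dist}(\xi,K_\sigma)\qquad\forall\xi\in X^*. \tag{14}$$

Assume the premise of (13), and choose $\sigma$ with $\xi\in W_\sigma$. By (14), $p_{\gamma(\sigma)}(h(\xi))=\langle\xi,u_\sigma\rangle-r_\sigma=:\delta>0$. By Lemma 5, $p(h(\xi^n))\to p(h(\xi))$ in $\ell_1$. From (8), (9) and (14) we obtain

$$\operatorname{dist}(\xi^n,K_\sigma)\to0,\qquad\langle\xi^n,u_\sigma\rangle-r_\sigma\to\delta .$$

Choose $\eta^n\in K_\sigma$ with $\|\xi^n-\eta^n\|\to0$. Then $\eta^n\in W_\sigma$ for large $n$, which proves (13).

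**Claim 2** Statement (i) implies (ii).

Let $\theta=\sqrt\rho$, let $R_0$ be the mapping (10) with $\theta$ in place of $\rho$, and set

$$R:=\theta R_0+(1-\theta)\sum_{k\ge1}2^{-k}R_k .$$

This mapping is continuous and monotone, and $\|R\xi\|\le\|\xi\|$. Since $R_k0=0$, we have $\langle\xi,R_k\xi\rangle\ge0$, and hence $\langle\xi,R\xi\rangle\ge\rho\|\xi\|^2$. Furthermore,

$$\langle\xi^n-\xi,R\xi^n-R\xi\rangle\to0\quad\Longrightarrow\quad\|\xi^n-\xi\|\to0. \tag{15}$$

For $\xi=0$ this follows from the last estimate. For $\xi\ne0$ it follows from (13) for all $k\ge\|\xi\|$, because each summand of $R$ contributes a nonnegative term to the pairing.

Thus $R$ is injective and $G=R^{-1}$ is admissible. By Corollary 1(i), $R$ maps onto $X$. If $R\xi^n\to R\xi$, then $\{\xi^n\}$ is bounded by Lemma 3, and (15) gives $\xi^n\to\xi$. So $G$ is a homeomorphism.

In the remaining claims, $G$ is a monotone homeomorphism of $X$ onto $X^*$ and $R=G^{-1}$. Subtracting a constant, we assume $G0=0$. For each $y_0\in X$, there are $\delta,M>0$ such that $\|G\|\le M$ on the ball of radius $\delta$ about $y_0$. Testing monotonicity against the points of this ball gives

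$$\delta\|Gx\|\le\langle Gx,x-y_0\rangle+M(\delta+\|x-y_0\|)\qquad\forall x\in X. \tag{16}$$

**Claim 3** Every nonempty bounded closed convex set $K\subset X$ contains a point $x$ with $\langle Gx,y-x\rangle\ge0$ for all $y\in K$.

Fix $y_0\in K$. For each finite $E\subset K$ containing $y_0$, Lemma 1 gives a solution $x_E$ of this inequality on $\operatorname{conv}E$. By (16), $\{Gx_E\}$ is bounded. Along a subnet, $x_E\to z$ and $Gx_E\to\xi$ in the weak\* topologies, and $\langle Gx_E,x_E\rangle\to c$.

We have $c\le\langle\xi,y\rangle$ for all $y\in K$. Since $z$ lies in the weak\* closure of $K$, also $c\le\langle\xi,z\rangle$. Lemma 4(ii) gives $z=R\xi\in X$ and $c=\langle\xi,z\rangle$. As $K$ is weakly closed, $z\in K$, and $z$ is the required point.

**Claim 4** Every separable closed subspace $Y\subset X$ has a separable dual.

Let $V\subset Y^*$ be the closed linear span of the restrictions $Gy|_Y$, $y\in Y$. It is separable because $G$ is continuous. Identify $Y^{**}$ with the weak\* closure of $Y$ in $X^{**}$, and let $z\in Y^{**}$ annihilate $V$. We show that $z\in Y$.

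For each weak\* closed convex weak\* neighborhood $U$ of $z$, put $K_U=\{y\in Y\cap U:\|y\|\le\|z\|\}$. By Goldstine's theorem, $z$ lies in the weak\* closure of $K_U$. Let $y_U\in K_U$ be given by Claim 3. Then $y_U\to z$ weak\*, and

$$0\le\langle Gy_U,y_U\rangle\le\langle Gy_U,z\rangle=0 .$$

By (16) with $y_0=0$, the net $\{Gy_U\}$ is bounded, so $Gy_U\to\xi$ weak\* along a subnet. For $y\in Y$ we have $\langle Gy,z\rangle=0$, and therefore

$$0\le\lim\,\langle Gy_U-Gy,\,y_U-y\rangle=\langle Gy-\xi,\,y\rangle .$$

Replace $y$ by $ty$, divide by $t$ and let $t\downarrow0$. This shows that $\xi$ vanishes on $Y$, so $\langle\xi,z\rangle=0$. Lemma 4(ii) with $c=0$ gives $z\in X$, and hence $z\in Y$.

Thus $(Y^*/V)^*$, which is the annihilator of $V$, is a subspace of $Y$ and is separable. It follows that $Y^*/V$ is separable, and so is $Y^*$. By Lemma 2, $X$ is Asplund. □

For instance, there is a monotone homeomorphism of $c_0$ onto $\ell_1$. Theorems 2 and 3 also extend Minty's parametrization to all Asplund spaces. If $G$ is as in (ii) and $A$ is maximal monotone of type (D), then $(a,b)\mapsto Ga+b$ is a homeomorphism of the graph of $A$ onto $X^*$.

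The cost mapping in [1] is Lipschitz. For such mappings, a large enough viscosity removes the need for type (D), and even for monotonicity.

**Theorem 4** *Let $X$ be separable, and let $G=R^{-1}$ be given by (10) with $\Gamma=\mathbb N$ and $\rho=1/5$. Let $C$ be nonempty, closed and convex, and let $F:C\to X^*$ be $L$-Lipschitz. Then $F+N_C+\alpha G$ has a zero for every $\alpha>5L$.*

*Proof* Dividing $F$ by $\alpha$, we assume $\alpha=1$ and $L<1/5$. Let $C_1\subset C_2\subset\cdots$ be nonempty polytopes whose union is a dense subset of $C$. By Theorem 2 and Brouwer's theorem, the mapping $x\mapsto(N_{C_n}+G)^{-1}(-Fx)$ has a fixed point $x^n\in C_n$. So there is $\xi^n\in G(x^n)$ with

$$\langle\xi^n+Fx^n,\,y-x^n\rangle\ge0\qquad\forall y\in C_n. \tag{17}$$

Taking a fixed $y\in C_1$ and using (2) and $L<\rho$, we see that $\{\xi^n\}$ and $\{x^n\}$ are bounded.

Write $p^n=p(h(\xi^n))$. Pass to a subsequence along which $\xi^n\to\xi$ and $Fx^n\to\zeta$ weak\*, $\|\xi^n\|\to s$, $p_i^n\to q_i$ for each $i$, and $\langle\xi^n+Fx^n,x^n\rangle\to c$. By (17), $c\le\langle\xi+\zeta,x^m\rangle$ for every $m$. Hence

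$$\limsup_n\big\langle(\xi^n-\xi)+(Fx^n-\zeta),\,x^n\big\rangle\le0. \tag{18}$$

Put
$$Q_i=\sum_{l\le i}q_l,\qquad Q=\sum_iq_i,\qquad \bar x=\frac1{1-\rho}\sum_iq_ie_i,\qquad j=(1-\rho)s-Q,\qquad d=\frac{j}{1-\rho}.$$
The number $j\ge0$ is the mass of $p^n$ that escapes to infinity. As at the end of the proof of Lemma 5, $\|p^n-q\|_1\to j$. Thus $\limsup_n\|x^n-\bar x\|\le d$.

Weak\* lower semicontinuity of the norm gives $\limsup_n\|Fx^n-\zeta\|\le2Ld$. Since $\langle Fx^n-\zeta,\bar x\rangle\to0$, we get

$$\limsup_n|\langle Fx^n-\zeta,x^n\rangle|\le2Ld^2. \tag{19}$$

By (8) and (9), we have $\langle\xi,e_i\rangle\le\rho s+Q_i$ for all $i$, while $\langle\xi^n,e_i\rangle=\rho\|\xi^n\|+\sum_{l\le i}p_l^n$ whenever $p_i^n>0$. Therefore

$$(1-\rho)\langle\xi^n-\xi,x^n\rangle\ge\frac12\Big(\sum_ip_i^n\Big)^2+\frac12\sum_i(p_i^n)^2-\sum_ip_i^nQ_i+o(1).$$

Since $Q_i\to Q$, the last sum tends to
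$$\sum_iq_iQ_i+jQ=\tfrac12Q^2+\tfrac12\sum_iq_i^2+jQ.$$
Using $\sum_ip^n_i\to Q+j$ and Fatou's lemma, we obtain

$$\liminf_n\langle\xi^n-\xi,x^n\rangle\ge\frac{j^2}{2(1-\rho)}=\frac25d^2. \tag{20}$$

Relations (18)–(20) give $\frac25d^2\le2Ld^2$, so $d=0$. Thus $x^n\to\bar x\in C$ in norm, and $\xi\in G(\bar x)$ by Lemma 4(ii). Passing to the limit in (17) yields $-\xi-F\bar x\in N_C(\bar x)$. □

Some lower bound on $\alpha$ is necessary in Theorem 4. Gossez's bounded skew operator on $\ell_1$ [8] is not of type (D), so Claim 4 in the proof of Theorem 2 applies to it.

## 4 Convergence Results

We study the following inexact form of (1).

**Algorithm 1**

*Initialization.* Choose $\{\alpha_k\}$ and $\{\varepsilon_k\}$ as in (A₄), and set $k:=0$.

*Step 1.* Find $x^k\in X$, $v^k\in A(x^k)$ and $w^k\in\partial_2g(x^k,x^k)$ with $\|v^k+\alpha_kw^k\|\le\alpha_k\varepsilon_k$.

*Step 2.* Increase $k$ by one and return to Step 1.

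The set of *generalized zeros* of $A$ is

$$\widetilde S:=\{z\in X^{**}:\langle b,a-z\rangle\ge0\ \ \forall(a,b)\in A\}.$$

It is weak\* closed and convex, and $\widetilde S\cap X=S$ by maximality.

**Lemma 6** *Under (A₁)–(A₄), Step 1 can always be carried out, and it determines $x^k$ uniquely if $\varepsilon_k=0$. The sequences $\{x^k\}$ and $\{w^k\}$ are bounded, $\|v^k\|\to0$, and*

$$\langle w^k,x^k-z\rangle\le\varepsilon_k\|x^k-z\|\qquad\forall z\in\widetilde S. \tag{21}$$

*Proof* The first assertion follows from Theorem 2 and Corollary 1(i). For $z\in\widetilde S$ we have $\langle v^k,x^k-z\rangle\ge0$, which gives (21). Taking $z\in S$ in (21) and applying Lemma 3 proves boundedness. Finally, $\|v^k\|\le\alpha_k(\|w^k\|+\varepsilon_k)\to0$. □

By Corollary 1(iii), if $G$ is admissible then so is $G-\eta$ for every $\eta\in X^*$. The functional $\eta$ plays the role of the anchor point in Halpern's method.

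**Theorem 5** *Let (A₂)–(A₄) hold. The following statements are equivalent.*

(i) *$S$ is weak\* dense in $\widetilde S$.*

(ii) *Whenever $\{x^k\}$ is bounded and $\operatorname{dist}(0,A(x^k))\to0$, one has*
$$\limsup_k\langle\zeta,x^k\rangle\le\sup_{y\in S}\langle\zeta,y\rangle\qquad\forall\zeta\in X^*.$$

(iii) *For every $g$ satisfying (A₁), every sequence generated by Algorithm 1 converges strongly to the unique solution of $LKF(g,A)$.*

(iv) *There is an admissible $G$ such that, for each $\eta\in X^*$, some sequence generated by Algorithm 1 for $G-\eta$ has a weak cluster point in $S$.*

*Proof* Statement (iii) implies (iv) because admissible operators exist by Theorem 1. Three claims complete the cycle.

**Claim 1** Statement (i) implies (ii).

Choose a subnet of $\{x^k\}$ that converges weak\* to some $z\in X^{**}$ with $\langle\zeta,z\rangle=\limsup_k\langle\zeta,x^k\rangle$. Take $v^k\in A(x^k)$ with $\|v^k\|\to0$. Passing to the limit in $\langle b-v^k,a-x^k\rangle\ge0$ for $(a,b)\in A$ shows that $z\in\widetilde S$. By (i), $\langle\zeta,z\rangle\le\sup_{y\in S}\langle\zeta,y\rangle$.

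**Claim 2** Statement (ii) implies (iii).

Let $x^*$ and $\xi^*\in G(x^*)$ be given by Corollary 1(ii) with $K=S$. By Lemma 6 we may apply (ii) with $\zeta=-\xi^*$, which yields $\limsup_k\langle-\xi^*,x^k-x^*\rangle\le0$. Adding (21) with $z=x^*$, we obtain

$$\limsup_k\langle w^k-\xi^*,x^k-x^*\rangle\le0 .$$

These pairings are nonnegative, so they tend to zero. Since $x^k=Rw^k$ and $x^*=R\xi^*$, condition (6) gives $\|x^k-x^*\|\to0$.

**Claim 3** Statement (iv) implies (i).

Suppose that some $z\in\widetilde S$ lies outside the weak\* closure of $S$. By separation and scaling, there is $\eta\in X^*$ with

$$\langle\eta,z-y\rangle>\kappa(\|z\|)\qquad\forall y\in S, \tag{22}$$

where $\kappa$ is the function (5) for $G$. Run Algorithm 1 for $G-\eta$, so that $w^k=\xi^k-\eta$ with $\xi^k\in G(x^k)$. By (21) and (5),

$$\langle\eta,z-x^k\rangle\le\langle\xi^k,z-x^k\rangle+\varepsilon_k\|x^k-z\|\le\kappa(\|z\|)+o(1).$$

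By (22), no weak cluster point of $\{x^k\}$ lies in $S$. This contradicts (iv). □

Condition (i) holds when $X$ is reflexive, since then $\widetilde S=S$. In any Banach space, condition (ii) holds under every error bound which forces $\operatorname{dist}(x^k,S)\to0$ for bounded sequences with $\operatorname{dist}(0,A(x^k))\to0$. Neither paramonotonicity nor continuity of the lower level is needed.

## 5 Examples

**Example 1** Let $X=\ell_1$, and use the list $e_1,-e_1,e_2,-e_2,\dots$ of signed coordinate vectors in (10). Relations (8) and (9) then give formula (3). Take $\rho=1/2$ and

$$\zeta=(1-2^{-n-1})_{n\ge1},\qquad A(x)=(\langle\zeta,x\rangle-1)\,\zeta .$$

This operator is the derivative of a convex quadratic function, and $S=\{x:\langle\zeta,x\rangle=1\}$. The functional $\zeta$ does not attain its norm. Hence $S$ has no point of least norm, and $A+\alpha J$ has no zero for any $\alpha>0$.

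In contrast, $u=(2^{-n})_{n\ge1}$ satisfies $G(tu)=\{t\zeta\}$ for $t>0$, and $\langle\zeta,u\rangle=5/6$. The solutions of (1) and of $LKF(g,A)$ are therefore

$$x_\alpha=\frac{6}{5+6\alpha}\,u,\qquad x^*=\frac65\,u .$$

**Example 2** In every nonreflexive space, the conditions of Theorem 5 fail for some convex minimization problem. By Šmulian's theorem, there are nonempty bounded closed convex sets $L_1\supset L_2\supset\cdots$ with empty intersection. Put

$$f(x)=\sum_{n\ge1}2^{-n}\operatorname{dist}\big(x,\operatorname{conv}(\{0\}\cup L_n)\big),\qquad A=\partial f .$$

If $f(x)=0$, then $x=\lim t_ny_n$ with $t_n\in[0,1]$ and $y_n\in L_n$. If $x$ were nonzero, a subsequence of $\{y_n\}$ would converge to a point of every $L_n$. Hence $S=\{0\}$.

Now take any $y_n\in L_n$ and a weak\* cluster point $z\in X^{**}$ of $\{y_n\}$. We have $f(y_n)\to0$ and $\langle b,a-y_n\rangle\ge-f(y_n)$ for $(a,b)\in A$, so $z\in\widetilde S$. Also $z\neq0$, since otherwise $0$ would belong to every $L_n$. Thus the conditions of Theorem 5 hold for all solvable lower levels of type (D) if and only if $X$ is reflexive.

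**Example 3** Let $1<p<2$, and let $X$ be the James space of null sequences of finite $p$-variation. Finitely supported sequences are dense in $X$, and $X^{**}=X\oplus\mathbb R\mathbf 1$, where $\mathbf 1$ is the weak\* limit of $s_n=e_1+\dots+e_n$ [16, Chapter 12]. Since $2/p>1$, Young's inequality [22] shows that the formula

$$\langle Bx,y\rangle=\sum_{n\ge1}(x_n-x_{n+1})\,y_n$$

for finitely supported $x,y$ defines a bounded linear operator $B:X\to X^*$. It is monotone, because

$$\langle Bx,x\rangle=\tfrac12x_1^2+\tfrac12\sum_{n\ge1}(x_n-x_{n+1})^2 .$$

The vectors $u_n=(s_n+s_{n+1})/2$ tend weak\* to $\mathbf 1$, and they satisfy $\langle Bu_n,\mathbf 1\rangle=1$ and $\langle Bu_n,u_n\rangle=3/4$.

Suppose that $(x+t\mathbf 1,\zeta)$, with $x\in X$ and $t\in\mathbb R$, is monotonically related to the graph of $B$. Testing at $x+tu_n$ gives

$$0\le\langle\zeta-Bx-tBu_n,\ t(\mathbf 1-u_n)\rangle\longrightarrow-\frac{t^2}{4},$$

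so $t=0$. Testing at $x+\lambda y$ with $y\in X$ and letting $\lambda\to0$ then gives $\zeta=Bx$. Thus $B$ is a continuous linear ultramaximally monotone operator on a nonreflexive space, which answers Problem 3.21 of [21] negatively.
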